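\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\rp}{\mathbb{R}_{\ge 0}}
\newcommand{\vp}{\varphi}
\newcommand{\yr}{y_{\rm ref}}
\newcommand{\xr}{x_{\rm ref}}
\newcommand{\dth}{\,{\rm d}\theta}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\title{Funnel control of linear systems under output measurement losses:\\ a correction and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit a theorem of Berger and Lanza on funnel control of linear minimum phase systems with known strict relative degree and sign definite high-frequency gain. It concerns measurement losses that are sufficiently short, each preceded by a sufficiently long period of availability. As printed, the theorem is false, and we give a second-order counterexample. After correcting a sign and adding one explicit condition on how early the funnel contracts, we prove all its assertions by a short, self-contained argument. The added condition restricts only the shape of the funnel. It can be met whenever the other conditions can, and it is void for systems without internal dynamics.

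\medskip\noindent
\emph{Keywords:} linear systems, funnel control, measurement losses, minimum phase, norm estimator
\end{abstract}

\section{Introduction}

We consider tracking with prescribed performance for linear minimum phase systems whose output signal drops out at unforeseen times. During a dropout the tracking error can be neither observed nor corrected. The task is to confine it to a performance funnel whenever the signal is present, using a bounded input.

Intermittent measurements are a classical topic in networked control, see e.g.~\cite{NT}. Funnel control was introduced in~\cite{IRS} and is surveyed in~\cite{Survey}; sampled-data and event-triggered variants are developed in~\cite{Sampled,SB}. The closest work, and the subject of this note, is that of Berger and Lanza~\cite{BL}, see also the thesis~\cite{Lanza}. They switch the input off during a loss and afterwards restart the controller of~\cite{BIR} with a wide funnel. Their main result~\cite[Thm.~4.1]{BL} assumes explicit bounds on the maximal duration~$\Delta$ of a loss and the minimal duration~$\delta$ of availability. It asserts global existence, evolution of the error in the funnel, and boundedness of input and output.

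Our aim is a simpler proof of this result. No proof of the printed statement is possible, because that statement is false. It allows the funnel to stay wide until just before a loss. The internal state may then still be large when the loss begins, and it can drive the error beyond the restarted funnel (Section~\ref{sec:ex}). We therefore add one condition, \eqref{phi3} below, on the contraction of the funnel. We also correct a misprinted sign and state an assumption that~\cite{BL} uses tacitly, namely that the first loss is also preceded by availability of duration~$\delta$. With these changes, Theorem~\ref{thm:main} gives all conclusions of~\cite[Thm.~4.1]{BL} for the same controller and the same systems, references and initial values, and for all $\Delta$ and $\delta$ admitted there.

The proof in~\cite{BL} rests on two results of~\cite{BIR}, an existence theorem from~\cite{IR} and two further lemmas, and it estimates the internal state anew at each switching time. Our proof consists of one lemma and one induction. It uses only the Picard--Lindel\"of theorem with continuation of solutions, variation of constants and Gr\"onwall's inequality. The simplification comes from following a single scalar majorant of the internal state through all switching times. This majorant is driven only by the excess of the output over a fixed level, so the reference signal drops out of its estimates and several design inequalities of~\cite{BL} are not needed.

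Scalar majorants of this kind are known as dynamic signals or norm estimators~\cite{PW,SW,JP}. The recursion in Lemma~\ref{lem} is that of~\cite[Cor.~1.10]{BIR}, and we prove it in full. The cycle-by-cycle scheme, the use of Gr\"onwall's inequality during a loss and the estimate at the restart are taken from~\cite{BL}. We know of no earlier correction of the theorem. All statements about~\cite{BL} refer to its arXiv version with the journal title.

\paragraph{Nomenclature.} We write $\rp=[0,\infty)$, $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|\cdot\|_\infty$ for the essential supremum norm. The space $\mathcal W^{r,\infty}$ consists of the functions on~$\rp$ whose weak derivatives of orders $0,\dots,r$ lie in~$\mathcal L^\infty$.

\section{Problem formulation and system class}

\subsection{System class}

As in~\cite{BL}, we treat linear systems with strict relative degree $r\ge1$ in the normal form
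\begin{equation}\label{sys}
\begin{aligned}
y^{(r)}(t)&=\sum_{i=1}^rR_iy^{(i-1)}(t)+S\eta(t)+\Gamma u(t),\\
\dot\eta(t)&=Q\eta(t)+Py(t),
\end{aligned}
\end{equation}
where $u(t),y(t)\in\R^m$ and $\eta(t)\in\R^{n-rm}$. We put $x:=(y,\dot y,\dots,y^{(r-1)})$ and prescribe $x(0)$ and $\eta(0)=\eta^0$.

\begin{Assumption}\label{as:gain}
There is $\gamma>0$ such that $v^\top\Gamma v\ge\gamma\|v\|^2$ for all $v\in\R^m$.
\end{Assumption}

A negative definite gain is handled by replacing $u$ with $-u$.

\begin{Assumption}\label{as:int}
The numbers $M,s,p\ge0$ and $\mu>0$ satisfy $\|S\|\le s$, $\|P\|\le p$ and $\|e^{Qt}\|\le Me^{-\mu t}$ for all $t\ge0$.
\end{Assumption}

If $n=rm$, then $\eta$ is absent and we set $M=s=p=0$ and $\mu=1$. Otherwise $M\ge1$. We abbreviate $\kappa:=pM/\mu$.

\begin{Assumption}\label{as:beta}
The number $\beta$ satisfies $\beta\ge1+\sum_{i=1}^r\|R_i\|+s\kappa$.
\end{Assumption}

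\begin{Remark}\label{rem:sign}
Assumption~4 of~\cite{BL} is printed with $-1$ in place of the summand~$1$. This is a misprint, since the proof of Lemma~1 there uses the inequality above. The printed version would allow $\beta=0$ for $\dot y=y+u$. For the zero reference the funnel could then be chosen independently of~$\Delta$, although a loss of length~$\Delta$ multiplies $y$ by~$e^\Delta$.
\end{Remark}

\subsection{Control objective}

Given $\yr\in\mathcal W^{r,\infty}$, we set
\[
e:=y-\yr,\qquad \xr:=(\yr,\dots,\yr^{(r-1)}),\qquad X:=\|\xr\|_\infty,\qquad K:=X+1 .
\]
Let $\Phi$ be the set of positive nondecreasing functions $\phi\in\mathcal C^1(\rp;\R)$ with $\dot\phi\le d(1+\phi)$ for some $d>0$. These functions may be unbounded. The objective is to achieve $\vp(t)\|e(t)\|<1$ with a bounded input, where $\vp$ is a shifted copy of a fixed $\vp_0\in\Phi$ on each period of availability. We write $\psi:=1/\vp_0$ for the funnel boundary.

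\section{Controller design}

\subsection{Availability and loss of measurement}

Let $0=t_0^+<t_1^-<t_1^+<t_2^-<\cdots$. The measurement is lost on the intervals $(t_k^-,t_k^+]$, $k\ge1$, where we set $a(t)=0$. At all other times it is available and $a(t)=1$. If there are only $N\ge0$ losses, then $t_{N+1}^-:=\infty$.

\begin{Assumption}\label{as:loss}
We have $t_k^+-t_k^-\le\Delta$ for all $k\ge1$, where $\Delta>0$ and $2\mu M\Delta<1$.
\end{Assumption}

\begin{Assumption}\label{as:avail}
We have $t_{k+1}^--t_k^+\ge\delta$ for all $k\ge0$, where $\delta>0$ and $e^{\mu\delta}\ge4M^2/(1-\mu M\Delta)$.
\end{Assumption}

The case $k=0$, that is $t_1^-\ge\delta$, is also used in~\cite[App.~B, Step~2]{BL}.

\subsection{Choice of funnel boundary}\label{sec:design}

For $z\in[0,1)$ and $v\in\R^m$ with $\|v\|<1$ let
\[
\alpha(z):=\frac1{1-z},\qquad\tilde\alpha(z):=\frac{1+z}{(1-z)^2},\qquad g(v):=\alpha(\|v\|^2)\,v .
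\]
Steps 1--4 below give the design of~\cite{BL}, and Step~5 is new.

\begin{enumerate}[label=\emph{Step \arabic*.},leftmargin=*]
\item Fix $q\in(0,1)$ and put $A_k:=\sum_{j=0}^k\alpha(q^2)^j$. Note that $A_r\ge2$.

\item Choose $\eta^*>0$, put
\[
H:=M(2Me^{-\mu\delta}+\mu\Delta)\eta^*,\qquad E:=X+(K+s\Delta H)e^{\beta\Delta},
\]
and require
\begin{equation}\label{phi1}\tag{$\phi_1$}
\frac{pM}{\mu\eta^*}\le\vp_0(0)\le\frac{q}{A_rE}.
\end{equation}

\item Let $e_0^0:=0$ and $e_k^0:=\vp_0(0)e^{(k-1)}(0)+g(e_{k-1}^0)$ for $k=1,\dots,r$. We assume $\|e_k^0\|<1$ and put $\varepsilon_k:=\max\{q,\|e_k^0\|\}$. Let $\mu_0$ be any number with $\dot\vp_0\le\mu_0\vp_0$, for instance the number $d(1+\vp_0(0))/\vp_0(0)$ used in~\cite{BL}. Starting from $\nu_0:=0$ and $\mu_1:=1+\mu_0$, define for $k=1,\dots,r-1$
\begin{equation}\label{ck}
\begin{aligned}
c_k&:=\max\Big\{\varepsilon_k^2,\frac{\mu_k}{1+\mu_k}\Big\}^{1/2}<1,\qquad\nu_k:=c_k\alpha(c_k^2),\\
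\mu_{k+1}&:=1+\mu_0(1+\nu_k)+\tilde\alpha(c_k^2)(\mu_k+\nu_k),
\end{aligned}
\end{equation}
and set $\chi:=\sum_{k=1}^{r-1}(c_k+\nu_{k-1})+1+\nu_{r-1}\ge1$.\footnote{The recursion in~\cite{BL} can also be read as $\mu_1=1+2\mu_0$. This only enlarges $\chi$, so that reading is covered too.}

\item Require
\begin{equation}\label{phi2}\tag{$\phi_2$}
\vp_0(\rho)\ge\chi\quad\text{for some }\rho\in(0,\delta).
\end{equation}

\item With $L:=M(2M-1+\mu\Delta e^{\mu\delta})\ge0$, require
\begin{equation}\label{phi3}\tag{$\phi_3$}
pM\int_0^\delta e^{\mu\theta}\big(\psi(\theta)-1\big)\dth\le L\eta^* .
\end{equation}
\end{enumerate}

\begin{Remark}\label{rem:extra}
In~\cite{BL} the following conditions are imposed as well:
\begin{gather}
spM\Delta^2e^{\beta\Delta}\le1,\qquad spM^2\Delta^2e^{\beta\Delta}<q/A_r,\label{x1}\\
e^{\mu\delta}\ge\frac{4M^2+pM\Delta}{1-\mu M\Delta},\qquad
e^{\mu\delta}\ge\frac{2spM^3A_r\Delta e^{\beta\Delta}}{\mu q-\mu spM^2A_r\Delta^2e^{\beta\Delta}},\label{x2}\\
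\eta^*\ge\max\bigg\{p\Delta e^{\mu\delta}\|\yr\|_\infty,\ Ke^{\beta\Delta+\mu\delta},\
\frac{pMA_r(X+Ke^{\beta\Delta})}{\mu q-spM^2A_r\Delta e^{\beta\Delta}(\mu\Delta+2Me^{-\mu\delta})}\bigg\}.\label{x3}
\end{gather}
The last entry in~\eqref{x3}, with positive denominator, makes the interval in~\eqref{phi1} nonempty. Our proof does not use \eqref{x1}--\eqref{x3}.
\end{Remark}

\begin{Remark}\label{rem:phi3}
Condition~\eqref{phi3} is void if $M=0$. Let $M\ge1$, and suppose that \eqref{phi1} holds, so that $pM\psi(0)\le\mu\eta^*$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item \emph{A pointwise test.} Put $\rho^*:=\mu^{-1}\ln(1+L)>0$. If $\vp_0(\rho^*)\ge1$, then the left side of~\eqref{phi3} is at most $\kappa\psi(0)(e^{\mu\rho^*}-1)\le L\eta^*$. In particular, \eqref{phi3} follows from~\eqref{phi2} whenever $\rho\le\rho^*$. Thus the design of~\cite{BL} is valid if its intermediate time~$\rho$ is taken in $(0,\rho^*]$.

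\item \emph{Feasibility.} Fix $\vp_0(0)$ and $\rho\in(0,\delta)$ with $\rho\le\rho^*$, and take $\vp_0(t)=\vp_0(0)e^{\mu_0t}$. We have $\alpha(c_k^2)=\max\{\alpha(\varepsilon_k^2),1+\mu_k\}$ and $\tilde\alpha\le2\alpha^2$, so $\chi$ grows at most polynomially in~$\mu_0$. Hence \eqref{phi2} and~\eqref{phi3} hold for large~$\mu_0$. The new condition therefore excludes no system, reference, initial value or pattern of losses.

\item \emph{The gap in~\cite{BL}.} Step~2 of the proof there bounds the contribution of $y$ to $\eta(t_1^-)$ by $pM\Delta(\psi(0)+\|\yr\|_\infty)$. However, the underlying integral extends over a period of availability, whose length is not bounded by~$\Delta$. To derive this bound from $\|e\|<\psi$, even for $\yr=0$ and $t_1^-=\delta$, one would need
\[
\int_0^\delta e^{-\mu(\delta-\theta)}\psi(\theta)\dth\le\Delta\psi(0).
\]
This inequality implies~\eqref{phi3}, because $pM\Delta\psi(0)e^{\mu\delta}\le\mu\Delta e^{\mu\delta}\eta^*\le L\eta^*$.
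\end{enumerate}
\end{Remark}

\subsection{Feedback law}

The controller of~\cite{BL} can be written as
\begin{equation}\label{ctrl}
\boxed{\begin{aligned}
\vp(t)&=\begin{cases}\vp_0(t-t_k^+),&t\in(t_k^+,t_{k+1}^-],\\0,&a(t)=0,\end{cases}\qquad\vp(0)=\vp_0(0),\\
e_0(t)&=0,\qquad e_i(t)=\vp(t)e^{(i-1)}(t)+g(e_{i-1}(t)),\quad i=1,\dots,r,\\
u(t)&=-a(t)\,g(e_r(t)).
\end{aligned}}
\end{equation}
It needs the time of the latest reappearance of the signal, but no information on future losses.

\section{Main result}

A solution of~\eqref{sys},~\eqref{ctrl} is a locally absolutely continuous function $(x,\eta):[0,\omega)\to\R^n$ with the prescribed initial value, along which \eqref{ctrl} is defined and \eqref{sys} holds almost everywhere. It is maximal if no solution properly extends it.

\begin{Theorem}\label{thm:main}
Let Assumptions~\ref{as:gain}--\ref{as:avail} hold and let $\yr\in\mathcal W^{r,\infty}$. Suppose that $q\in(0,1)$, $\eta^*>0$ and $\vp_0\in\Phi$ satisfy \eqref{phi1}, \eqref{phi2} and~\eqref{phi3}, and that
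\[
\|e_i(0)\|<1\quad(i=1,\dots,r),\qquad\|\eta^0\|\le\eta^* .
\]
Then \eqref{sys},~\eqref{ctrl} has a unique maximal solution $(x,\eta):[0,\omega)\to\R^n$, every solution is a restriction of it, and
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\omega=\infty$,
\item $\vp(t)\|e(t)\|<1$ for all $t\ge0$,
\item $u,\eta\in\mathcal L^\infty$ and $y\in\mathcal W^{r,\infty}$.
\end{enumerate}
\end{Theorem}

The proof is given in Appendices~\ref{app:lem} and~\ref{app:proof}. It yields an explicit bound for~$u$, also when $\vp_0$ is unbounded. For $M=0$, both \eqref{phi3} and the restrictions on $\Delta$ and $\delta$ are void. We thus recover~\cite[Cor.~4.3]{BL} without any new condition on the funnel.

\begin{Corollary}
Let $n=rm$, let Assumptions~\ref{as:gain} and~\ref{as:beta} hold, and let $\yr\in\mathcal W^{r,\infty}$. Let $\Delta,\delta>0$ be arbitrary, with $t_k^+-t_k^-\le\Delta$ for $k\ge1$ and $t_{k+1}^--t_k^+\ge\delta$ for $k\ge0$. If $\vp_0\in\Phi$ satisfies \eqref{phi1} and~\eqref{phi2}, and $\|e_i(0)\|<1$ for $i=1,\dots,r$, then the conclusions of Theorem~\ref{thm:main} hold.
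\end{Corollary}

\section{Examples}\label{sec:ex}

\paragraph{Condition~\eqref{phi3} cannot be omitted.}
We give data that satisfy every hypothesis of~\cite[Thm.~4.1]{BL}, as well as Assumptions~\ref{as:gain}--\ref{as:avail}, but for which (i) and~(ii) cannot both hold. Let $m=r=1$, $\yr=0$ and
\[
\dot y=3000\,\eta+\Gamma u,\qquad\dot\eta=-\eta+y,\qquad\Gamma=2.25\cdot10^9,\qquad y(0)=\eta(0)=5\cdot10^5 .
\]
Take $M=\mu=p=1$, $s=3000$, $\beta=3001$, $q=1/2$, $\Delta=10^{-3}$, $\delta=10$ and $\eta^*=10^6$. Then $A_1=7/3$ and $\chi=1$. The only loss occurs on $(10,10.001]$. Let $\vp_0\in\Phi$ equal $10^{-6}$ on $[0,9.9]$ and $1$ on $[9.95,\infty)$.

We check the hypotheses using $e^{\beta\Delta}<21$ and $22026<e^{\mu\delta}<22027$. Assumptions~\ref{as:gain}--\ref{as:avail} are immediate. Both left sides in~\eqref{x1} are less than $0.063<3/14=q/A_1$. The right sides in~\eqref{x2} are less than $5$ and $900$. The three entries in~\eqref{x3} are $0$, less than $5\cdot10^5$ and less than $150$. All denominators are positive. Further, $H<1100$ and $E<7\cdot10^4$, so \eqref{phi1} holds, and \eqref{phi2} holds with $\rho=9.95$. Finally, $e_1(0)=1/2$ and $|\eta^0|\le\eta^*$.

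Suppose that a global solution satisfies~(ii). On $[0,9.9]$ the initial state is an equilibrium, with $u=-2/3$, so the solution rests there. On $[0,10.001]$ we have $u=-k(t)y$ with a bounded function $k\ge0$. As long as $y$ and $\eta$ are positive, we have $\dot y\ge-\Gamma ky$ and $\dot\eta\ge-\eta$, so neither of them can reach zero. Consequently
\[
\eta(t)\ge5\cdot10^5e^{-0.101}>4.5\cdot10^5\qquad\text{for }t\in[9.9,10.001].
\]
During the loss $\dot y=3000\,\eta$, whence $y(10.001)>1.35\cdot10^6$. The funnel restarts with $\vp_0(0)=10^{-6}$, so $\vp(t)|e(t)|>1$ immediately after $t=10.001$. This contradicts~(ii).

\paragraph{The mass-on-car system.}
The first simulation in~\cite[Sec.~5]{BL} uses $M=2.2477$, $\mu=0.3305$, $\Delta=0.0501$, $\delta=18.8$ and $\psi(t)\approx6921e^{-t}+0.03$. These values give $L\approx26.4$, $\rho^*\approx10.0$ and $\psi(\rho^*)<0.4$. Hence that funnel passes the test in Remark~\ref{rem:phi3}(a).

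\section{Conclusion}

The theorem of Berger and Lanza fails for some funnels that contract late. With the corrected constant~$\beta$, an initial period of availability and condition~\eqref{phi3}, all its conclusions hold and have an elementary proof. Condition~\eqref{phi3} cannot be dropped, but we do not claim that it is necessary for each individual system. Determining the exact class of admissible funnels remains open.

\appendix

\section{A technical lemma}\label{app:lem}

The lemma describes the closed loop without losses. Assumptions~\ref{as:gain}--\ref{as:beta} and the notation of Section~\ref{sec:design} are in force.

\begin{Lemma}\label{lem}
Let $t_0,\hat\eta\ge0$, and consider \eqref{sys},~\eqref{ctrl} on $[t_0,\infty)$ with $a\equiv1$ and $\vp(t)=\vp_0(t-t_0)$. If $\|\eta(t_0)\|\le\hat\eta$ and $\|e_i(t_0)\|\le\varepsilon_i$ for $i=1,\dots,r$, then there is a unique solution on $[t_0,\infty)$, and it satisfies
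\begin{equation}\label{funnel}
\|e(t)\|<\psi(t-t_0),\qquad\|x(t)-\xr(t)\|\le\chi\,\psi(t-t_0).
\end{equation}
Moreover, $\eta$ and $u$ have bounds that depend on $\hat\eta$, but not on $t_0$ or on the particular state at~$t_0$.
\end{Lemma}

\begin{proof}
Let $\mathcal D$ be the relatively open set of all $(t,x,\eta)\in[t_0,\infty)\times\R^n$ at which $\|e_1\|,\dots,\|e_r\|<1$. On~$\mathcal D$ the closed-loop vector field is continuous, and locally Lipschitz in $(x,\eta)$. So there is a unique maximal solution in~$\mathcal D$, defined on some interval $[t_0,\omega)$. We use the following fact, valid because $\max\{\|v\|^2,c^2\}$ is nonincreasing:
\begin{itemize}
\item[($*$)] If $v$ is locally absolutely continuous, $\|v(t_0)\|\le c$, and $v^\top\dot v\le0$ at almost every time where $\|v\|>c$, then $\|v\|\le c$ throughout.
\end{itemize}
Write $g_k:=g(e_k)$. Since $\vp e^{(k-1)}=e_k-g_{k-1}$, we have almost everywhere
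\[
\dot e_k=\vp e^{(k)}+f_k,\qquad f_k:=\frac{\dot\vp}{\vp}(e_k-g_{k-1})+\dot g_{k-1},\qquad k=1,\dots,r .
\]

We show by induction that $\|f_k\|\le\mu_k-1$ for $k\le r$ and $\|e_k\|\le c_k$ for $k<r$. As $g_0=0$, we have $\|f_1\|\le\mu_0=\mu_1-1$. Let $k<r$ and $\|f_k\|\le\mu_k-1$. Then $\dot e_k+g_k=e_{k+1}+f_k$ has norm at most~$\mu_k$, and hence
\[
e_k^\top\dot e_k\le\mu_k-\frac{\|e_k\|^2}{1-\|e_k\|^2}\le0\qquad\text{where }\|e_k\|>c_k .
\]
By~($*$) we get $\|e_k\|\le c_k$, so $\|g_k\|\le\nu_k$ and $\|\dot e_k\|\le\mu_k+\nu_k$. The Jacobian $g'(v)=\alpha(\|v\|^2)I+2\alpha(\|v\|^2)^2vv^\top$ has norm $\tilde\alpha(\|v\|^2)$, and $\tilde\alpha$ is increasing. Thus $\|\dot g_k\|\le\tilde\alpha(c_k^2)(\mu_k+\nu_k)$, and \eqref{ck} gives $\|f_{k+1}\|\le\mu_{k+1}-1$. This completes the induction.

Now \eqref{funnel} holds on $[t_0,\omega)$, because $\|e_1\|<1$ and $\vp\|x-\xr\|\le\sum_{k=1}^r\|e_k-g_{k-1}\|\le\chi$. Variation of constants then gives $\|\eta\|\le\bar\eta:=M\hat\eta+\kappa(X+\psi(0))$. By~\eqref{sys},
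\[
\dot e_r=\vp\,(b-\Gamma g_r),\qquad b:=\sum_{i=1}^rR_iy^{(i-1)}+S\eta-\yr^{(r)}+\frac{f_r}{\vp},
\]
and $\|b\|\le\bar b:=\beta(X+\chi\psi(0))+s\bar\eta+\|\yr^{(r)}\|_\infty+\mu_r\psi(0)$. Therefore
\[
e_r^\top\dot e_r\le\vp\Big(\bar b-\frac{\gamma\|e_r\|^2}{1-\|e_r\|^2}\Big),
\]
and ($*$) yields $\|e_r\|\le c_r:=\max\{\varepsilon_r^2,\bar b/(\gamma+\bar b)\}^{1/2}<1$. In particular, $\|u\|\le c_r/(1-c_r^2)$.

The state $x$ is a continuous function of $(t,e_1,\dots,e_r)$. If $\omega$ were finite, the bounds $\|e_k\|\le c_k<1$ and $\|\eta\|\le\bar\eta$ would thus confine the graph of the solution to a compact subset of~$\mathcal D$, contrary to maximality. So $\omega=\infty$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

We first record that
\begin{equation}\label{close}
H+pM\Delta E\le M\eta^* .
\end{equation}
Both sides vanish if $M=0$. If $M\ge1$, then \eqref{phi1} gives $pME\le\mu\eta^*q/A_r\le\mu M\eta^*/2$, and Assumption~\ref{as:avail} gives $2Me^{-\mu\delta}\le(1-\mu\Delta)/2$. So the left side is at most $M\eta^*(\frac12+\mu\Delta)$, and $\mu\Delta<\frac12$ by Assumption~\ref{as:loss}.

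Along a solution, define the scalar function $h$ by
\begin{equation}\label{h}
\dot h=-\mu h+pM\big(\|y\|-K\big),\qquad h(0)=M\eta^* .
\end{equation}
Variation of constants in~\eqref{sys} and~\eqref{h} shows that, whatever the input,
\begin{equation}\label{maj}
\|\eta(t)\|\le Me^{-\mu t}\eta^*+pM\int_0^te^{-\mu(t-\theta)}\|y(\theta)\|\dth\le h(t)+\kappa K .
\end{equation}
We prove by induction on~$k$ that the solution exists uniquely up to time $t_k^+$ and that
\begin{equation}\label{inv}
h(t_k^+)\le M\eta^*,\qquad\|e_i(t_k^+)\|\le\varepsilon_i\quad(i=1,\dots,r).
\end{equation}
Here $e_i(t_k^+)$ is formed with the restarted value $\vp=\vp_0(0)$; the value of $\vp$ at a single instant does not affect solutions. For $k=0$, \eqref{inv} holds by definition. Assume it for some~$k$, and write $t^\pm:=t_{k+1}^\pm$.

\medskip\noindent
\emph{Step 1: Availability.}
By \eqref{maj} and~\eqref{inv}, Lemma~\ref{lem} applies at $t_0=t_k^+$ with $\hat\eta:=M\eta^*+\kappa K$. It continues the solution uniquely up to~$t^-$, with~(ii) and with bounds for $x$, $\eta$ and $u$ that are independent of~$k$. If $t^-=\infty$, the induction ends here.

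Otherwise let $T:=t^--t_k^+\ge\delta$. By~\eqref{funnel} we have $\|y(t_k^++\theta)\|-K\le\psi(\theta)-1$, and by~\eqref{phi2} we have $\psi\le1/\chi\le1$ on $[\delta,\infty)$. Hence \eqref{h} and~\eqref{phi3} give
\[
e^{\mu T}h(t^-)\le M\eta^*+pM\int_0^\delta e^{\mu\theta}\big(\psi(\theta)-1\big)\dth\le(M+L)\eta^*=e^{\mu\delta}H .
\]
Therefore $h(t^-)\le H$. Also $\|x(t^-)\|\le X+\chi\psi(T)\le K$.

\medskip\noindent
\emph{Step 2: Loss.}
On $(t^-,t^+]$ we have $u=0$, so the closed loop is linear and the solution continues uniquely. Let $w(t):=\max\{K,\max_{t^-\le\theta\le t}\|x(\theta)\|\}$ for $t\in[t^-,t^+]$. From \eqref{h} and $h(t^-)\le H$ we obtain
\begin{equation}\label{hloss}
h(t)\le H+pM\min\{1/\mu,\Delta\}\,\big(w(t)-K\big).
\end{equation}
The entry $1/\mu$ together with~\eqref{maj} gives $\|\eta\|\le H+\kappa w$. By Assumption~\ref{as:beta},
\[
\|\dot x\|\le\Big(1+\sum_{i=1}^r\|R_i\|\Big)\|x\|+s\|\eta\|\le\beta w+sH .
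\]
Thus $w(t)\le K+s\Delta H+\beta\int_{t^-}^tw(\theta)\dth$, and Gr\"onwall's inequality yields
\[
w(t)\le(K+s\Delta H)e^{\beta\Delta}=E-X .
\]
In particular, $\|x\|\le E$ and $\|\eta\|\le H+\kappa E$ during the loss. The entry $\Delta$ in~\eqref{hloss} together with~\eqref{close} gives $h(t^+)\le H+pM\Delta E\le M\eta^*$.

\medskip\noindent
\emph{Step 3: Restart.}
By Step~2 and~\eqref{phi1} we have $\vp_0(0)\|x(t^+)-\xr(t^+)\|\le\vp_0(0)E\le q/A_r$. Since $A_0=1$ and $A_i=1+\alpha(q^2)A_{i-1}$, the recursion in~\eqref{ctrl} gives successively
\[
\|e_i(t^+)\|\le\frac{qA_{i-1}}{A_r}\le q\le\varepsilon_i,\qquad i=1,\dots,r .
\]
This proves \eqref{inv} for $k+1$.

\medskip
Since $t_k^+\ge k\delta$, the intervals treated above cover~$\rp$. This proves existence, uniqueness and~(i). Assertion~(ii) holds by Step~1 when the signal is available, and because $\vp=0$ when it is lost. The bounds for $x$, $\eta$ and $u$ in Steps~1 and~2 do not depend on~$k$, so $y^{(r)}$ is essentially bounded by~\eqref{sys}. This proves~(iii).\qed

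\end{document}
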